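# A SHORT CONVEXITY PROOF OF STAGEWISE LEARNING OF BALANCED ORTHOGONAL MIXTURES BY TWO-HEAD TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balanced orthogonal mixtures are a test case for how attention learns to pair a context with its signal. Anonymous (2026) proved that three-stage gradient flow on a finite-width two-head Transformer learns such a mixture for every fixed number $K\ge2$ of components. The sufficient width depends on neither the initialization scale nor the target risk. We give a shorter proof of this theorem, with all its conclusions and quantifiers. Only wrong-label ReLU gates ever switch, and the risk is convex across their boundaries. Both readout stages are therefore convex subgradient flows. Monotonicity gives uniqueness and stability through the crossings, and one subgradient inequality gives permanent activation. The learned attention is needed only to first order. The proof uses no max-margin asymptotics or covering argument, and it replaces the existential activation time by an explicit one.

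**Keywords:** Transformers; Softmax attention; Training dynamics; Subgradient flow; Convexity.

## 1 INTRODUCTION

In an orthogonal mixture, an input holds two signed signals and a context that says which of them carries the label. Yang et al. (2025) trained a two-head softmax Transformer on this task in three stages (readouts, attention, readouts again) and proved that it learns when $K=2$. Anonymous (2026, Theorem 4.1) extended the guarantee to every fixed $K$, made the width uniform over small initialization scales, and described every ReLU crossing.

The longest part of that proof concerns the last stage, where the gates closed in Stage 1 must reopen once and then stay open. It analyzes a symmetric reference trajectory and transfers the crossings to the sampled network by an event-by-event perturbation lemma. It then builds an invariant region from max-margin asymptotics and obtains a common entry time by compactness. We show that convexity replaces these steps.

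**Contributions.** *A shorter proof of the full guarantee.* Appendices A–D prove all four parts of the theorem. Beyond elementary calculus, ODE theory and subdifferential rules, we cite two textbook facts: existence of convex subgradient flows and a chi-square tail bound. No lemma of Anonymous (2026) is assumed.

*One small parameter.* The initialization threshold, the width tolerance and the activation time become explicit functions of the attention contrast $c_0$. The same argument shows that every closed gate reopens at time $(1+o(1))\frac{54K}{5c_0}\log\frac1{c_0}$ as $c_0\to0$.

### 1.1 Related work

**Mixture classification and the staged setting.** The model and protocol are due to Yang et al. (2025), and Li et al. (2025) study a variant with routed experts. The theorem is due to Anonymous (2026), whose proof is the only one we know for general $K$. We reuse, and derive again, several of that paper's calculations: the zero-score readout path, the direction of the Stage 1 crossing, the initialization bound, the linearized attention flow, and the final risk inequality. Our Stage 2 argument is a shortened form of its Duhamel estimate.

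**Switching gates and convex flows.** Burden et al. (2016) treat flows that cross several switching surfaces transversally. Wang & Ma (2023) follow neuron deactivation and reactivation in two-layer networks. We use instead the classical theory of monotone flows (Brézis, 1973). Convexity across a wrong-sign ReLU has been used before: for a minimal ReLU classifier, Nguyen et al. (2026) identify the gradient-descent direction with a subgradient of a convex surrogate.

**Margins and the final readout.** Ji et al. (2020, Section 3) prove directional convergence for linear predictors by testing convexity at $(1+\alpha)\|w\|\bar u$, where $\bar u$ is the limiting direction. Lemma D.2(a) is their argument with an explicit approximate direction. Lemma D.2(b) tests the same ray at a larger radius and combines the result with a speed bound.

## 2 SETTINGS

Sections 2–3 restate the setting of Anonymous (2026).

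### 2.1 DATA DISTRIBUTION AND NOTATION

Let $K\ge2$, and let $c_1,\dots,c_K,v_1,\dots,v_K\in\mathbb R^d$ be orthonormal with span $U$. Matrices on $U$ are written in this basis, with blocks indexed by $C,V$. Put
$$c_\Sigma=\sum_ic_i,\qquad v_\Sigma=\sum_iv_i,\qquad T=I_K-\frac{\mathbf 1\mathbf 1^\top}{K},\qquad D=\begin{pmatrix}0&T\\0&0\end{pmatrix}.$$
The data are the $N=4K(K-1)$ equally likely types
$$X=[x_1,x_2,x_3]=[c_k,\ yv_k,\ \epsilon v_j],\qquad k\ne j,\quad y,\epsilon\in\{\pm1\},\tag{1}$$
with label $y$. A type is *consistent* if $\epsilon=y$ and a *conflict* otherwise. We write $x=x_1+x_2+x_3$ for its token sum, $\mathbb E$ for the mean over all types, and $\mathbb E_{\rm conf}$ for the mean over conflicts. Vector norms are Euclidean and matrix norms are operator norms.

### 2.2 ARCHITECTURE, OBJECTIVES, AND GATE CONVENTION

Head $h\in\{\pm1\}$ has key and query factors $W_{K,h},W_{Q,h}\in\mathbb R^{m\times d}$ and a readout $w_h\in\mathbb R^d$. Write $W=(w_+,w_-)$. For a fixed bias $b>0$,
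$$\begin{aligned}P_h&=W_{K,h}^\top W_{Q,h},& Z_h(X)&=\sum_{i=1}^3X\operatorname{softmax}(X^\top P_hx_i),\\ g_{h,X}&=\langle w_h,Z_h(X)\rangle+b,& f(X)&=\operatorname{ReLU}(g_{+,X})-\operatorname{ReLU}(g_{-,X}).\end{aligned}\tag{2}$$
Note that $Z_h\in U$ and $\|Z_h\|\le3$. Only the compression of $P_h$ to $U$ enters (2), and from now on $P_h$ denotes that compression.

Let $\ell(s)=\log(1+e^{-s})$ and $q(s)=-\ell'(s)=(1+e^s)^{-1}$. The objectives are $R_{\rm full}=\mathbb E\,\ell(yf)$ and $R_{\rm conf}=\mathbb E_{\rm conf}\,\ell(yf)$. A *strict trajectory* is a locally absolutely continuous path that solves the gradient-flow equation almost everywhere, with $\operatorname{ReLU}'(0)=0$.

A gate is *active* when it is positive. For consistent $X$ we call $g_{-y,X}$ a *wrong* gate; these are the wrong-consistent gates of Anonymous (2026). All other gates are *regular*. In the *mixed pattern*, wrong gates are negative and regular gates are positive. We also use
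$$a_X=y(Z_+,-Z_-),\qquad F_{\rm gate}(X)=\big(\mathbf 1\{g_{+,X}>0\}Z_+,\,-\mathbf 1\{g_{-,X}>0\}Z_-\big),$$
and the orthonormal vectors
$$e_C=\frac{(c_\Sigma,c_\Sigma)}{\sqrt{2K}},\qquad e_V=\frac{(v_\Sigma,-v_\Sigma)}{\sqrt{2K}}.$$

## 3 THREE-STAGE TRAINING ALGORITHM

The readouts start at zero, and all factor entries are independent $\mathcal N(0,\omega^2/m)$. No parameter is reset between stages.

**Algorithm 1.**

1. Run gradient flow on $R_{\rm full}$ in the readouts alone for time $T_1$. Call the result $W^1$.
2. Run gradient flow on $R_{\rm conf}$ in the factors alone for time $T_*$.
3. Run gradient flow on $R_{\rm full}$ in the readouts alone forever. Let $R_3(t)$ be the risk after time $t$ in this stage.

**Stage clocks.** Fix $T_1>T_0$ and let $\mu>0$ solve the second equation in
$$T_0=K\Big[\frac b2+\frac{e^{2b}-1}{4}\Big],\qquad T_1-T_0=4K\Big[\mu+\frac{e^{2b}(e^{5\mu}-1)}5\Big].\tag{3}$$
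Set
$$\beta=\frac b2+2\mu,\qquad \overline W=(\mu c_\Sigma+\beta v_\Sigma,\ \mu c_\Sigma-\beta v_\Sigma),\qquad \Lambda_K=\frac{2\mu}{9(K-1)}.\tag{4}$$
Let $G_h=[\,W_{K,h}|_U\ \ W_{Q,h}|_U\,]$ and $C_h=G_h^\top G_h$, so that $P_h$ is the upper right block of $C_h$. The *reference run* of Stage 2 has readouts $\overline W$ and starts from $C_h=\omega^2I_{4K}$. Writing $\overline P_h$ for its scores, $T_*$ is the first time at which
$$\frac{\operatorname{tr}\big(T(\overline P_+)_{CV}\big)}{K-1}=c_0.\tag{5}$$

## 4 MAIN RESULT

**Theorem 4.1 (Finite-width staged learning).** *There are $c_*\in(0,1)$ and $C_w>0$, depending only on $(K,b,T_1)$, with the following property. Take any $c_0\in(0,c_*]$ and set*
$$\omega_K=c_0^{3/2},\qquad \rho_K=c_0,\qquad \sigma_K=\mu,\qquad H_K=\frac{11K}{c_0}\log\frac1{c_0}.\tag{6}$$
*Suppose that*
$$0<\omega\le\omega_K,\quad 0<\delta<1,\quad m\ge\max\Big\{4K,\frac8{\rho_K^2}\log\frac{L_K}\delta\Big\},\quad L_K=64K^2+16K,\tag{7}$$
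*and put $\eta_m=\sqrt{8\log(L_K/\delta)/m}$. With probability at least $1-\delta$, all of the following hold.*

*(i) Stage 1 has a unique strict trajectory, made of finitely many classical pieces. Regular gates stay active. Each wrong gate crosses zero exactly once, downward, at time $T_0+O(\omega^2\eta_m)$. Moreover, $\|W^1-\overline W\|\le C_w\omega^2\eta_m$.*

*(ii) Stage 2 has a unique classical trajectory on $[0,T_*]$, and*
$$\frac1{\Lambda_K}\log\frac{c_0}{\omega^2}\le T_*\le\frac1{\Lambda_K}\log\frac{4c_0}{\omega^2}.\tag{8}$$
*Throughout this stage the gates of all $N$ types have the mixed pattern, with $|g_{h,X}|\ge\sigma_K$. At its end, $y\langle e_C,F_{\rm gate}(X)\rangle\ge c_0/(36\sqrt{2K})$ for every $X$.*

*(iii) Stage 3 has a unique global strict trajectory, made of finitely many classical pieces. Regular gates stay active. Each wrong gate crosses zero exactly once, upward, at a time*
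$$(1+o(1))\,\frac{54K}{5c_0}\log\frac1{c_0}\tag{9}$$
*in the common layer $[\frac{10}{11}H_K,H_K)$. All gates are strictly active for $t\ge H_K$.*

*(iv) Let $\gamma$ be the distance from the origin to the convex hull of the frozen features $a_X$. Then $\gamma^2\ge c_0^2/(162K)$. Put*
$$R_{\max}=\log2+3\sqrt2\big(\sqrt{2K(\mu^2+\beta^2)}+1\big),\quad a_K=\frac{c_0^2}{162K(1+NR_{\max})^2},\quad R_H=R_3(H_K).$$
*Then $0<R_H\le R_{\max}$, and for $t\ge H_K$,*
$$R_3(t)\le\frac1{R_H^{-1}+a_K(t-H_K)}\le\frac1{R_{\max}^{-1}+a_K(t-H_K)}.\tag{10}$$
*Hence $R_3(t)\to0$, and $R_3(H_K+(a_K\varepsilon)^{-1})<\varepsilon$ for every $\varepsilon>0$.*

Taking $c_0=c_*$ gives Theorem 4.1 of Anonymous (2026). The formulas (6) and (9) are additions.

**Quantifiers and asymptotic notation.** In the proof we write
$$z=c_0,\qquad L=\log(1/z).$$
By (6)–(7), $\omega^2\le z^3$ and $\eta_m\le z$. Constants in $O(\cdot)$ and $\asymp$ depend only on $(K,b,T_1)$. A term $o(1)$ is bounded by a function of $(z,K,b,T_1)$ that tends to zero with $z$. Such terms are therefore uniform in $d,\omega,\delta,m$, the draw on the initialization event, the type, and the stated range of times. We require $z$ to be small finitely many times, and $c_*$ is the least of these thresholds.

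## 5 PROOF OUTLINE

While the regular gates are active, a conflict has a linear margin and a consistent type has the concave margin $g_{y,X}-\operatorname{ReLU}(g_{-y,X})$. The risk then agrees with a globally convex function $\mathcal R$. We study the subgradient flow of $\mathcal R$ and check afterwards that it keeps the regular gates active.

This flow stays close to any path that nearly solves its equation, with an error bounded by the integrated residual. In Stage 1 we apply this fact to the explicit zero-score path. In Stage 2, one estimate covers both the reference and the sampled run and gives $P_h(T_*)=hzD+O(z^2)$.

For Stage 3, let $\Gamma\asymp z$ be the norm of the mean conflict feature. Comparison with the same zero-score path shows that no gate switches before time $\sqrt L/z$, and that the speed afterwards is at most $(1+o(1))\Gamma/4$. For an explicit vector $p=e_C+o(1)$ and all $r\ge L^3$, we then show
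$$\mathcal R(W)\ge\tfrac12\ell(\Gamma\|W\|),\qquad \mathcal R(rp)\le\tfrac12\ell(\Gamma r).$$
By convexity, these bounds force $W$ to point nearly along $e_C$ when $\|W\|$ is large. With the speed bound, they force $\dot W$ to point nearly along $e_C$ otherwise. Every gate increases in the direction $e_C$. So after time $\sqrt L/z$, each gate is either large or increasing. This gives the single crossing, its time, and permanent activation together.

**Table 1: Ingredients of the two proofs.**

| Task | Anonymous (2026), by appendix | This paper |
|---|---|---|
| Uniqueness and stability at crossings | Event-by-event perturbation (A.2) | Monotonicity (Lemma A.1) |
| Attention growth | Reference bootstrap, then relative bootstrap (C.2–C.4) | One bootstrap (Lemma C.1) |
| Feature geometry | Closest hull point to second order, and its stability (E.1–E.3) | First-order expansion (22) |
| Reopening of gates | Symmetric reference, weight-ratio estimate, adjacent-cell test, barrier (E.4, E.7) | Speed bound (25) and inequality (27) |
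| Permanent activation | Lyapunov function and relative entropy (E.5, E.8) | Inequality (27) again |
| Common activation time | Finite cover (E.9) | Explicit gate velocity |

## 6 DISCUSSION AND CONCLUSION

The asynchronous crossings in this model are kinks of a convex function, so their order never has to be tracked. Stage 3 also needs no exact symmetry of the features: it uses only their closeness to the token sums and the estimates (22).

We have not optimized the threshold $c_*$. Several error terms decay only as powers of $1/\log(1/c_0)$, so (9) is an asymptotic statement and no polynomial dependence on $K$ is claimed. The further results of Anonymous (2026) on readout limits, attention gaps and transient margins (its Theorems 4.2–4.4) are neither used nor reproved here.

## REFERENCES

Anonymous. Stagewise Learning of Balanced Orthogonal Mixtures by Finite-Width Two-Head Transformers. Manuscript under review at ICLR 2027, 2026.

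Haïm Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Samuel A. Burden, S. Shankar Sastry, Daniel E. Koditschek, and Shai Revzen. Event-Selected Vector Field Discontinuities Yield Piecewise-Differentiable Flows. *SIAM Journal on Applied Dynamical Systems*, 15(2):1227–1267, 2016.

Ziwei Ji, Miroslav Dudík, Robert E. Schapire, and Matus Telgarsky. Gradient Descent Follows the Regularization Path for General Losses. In *Conference on Learning Theory*, 2020. arXiv:2006.11226.

Hongbo Li, Qinhang Wu, Sen Lin, Yingbin Liang, and Ness B. Shroff. Mixture-of-Transformers Learn Faster: A Theoretical Study on Classification Problems. arXiv:2510.27004, 2025.

Quan Nguyen, Robin Yadav, Param Mody, and Mark Schmidt. A Minimal ReLU Classifier on Non-Linearly Separable Data: Convergence and Implicit Bias at and beyond the Edge of Stability. arXiv:2610.23007, 2026.

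Martin J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Mingze Wang and Chao Ma. Understanding Multi-phase Optimization Dynamics and Rich Nonlinear Behaviors of ReLU Networks. arXiv:2305.12467, 2023.

Hongru Yang, Zhangyang Wang, Jason D. Lee, and Yingbin Liang. Transformers Provably Learn Two-Mixture of Linear Classification via Gradient Flow. In *International Conference on Learning Representations*, 2025.

## A CONVEX READOUT DYNAMICS

### A.1 A convex extension of the risk

Freeze arbitrary factors, and put $n_{+,X}=(Z_+(X),0)$ and $n_{-,X}=(0,Z_-(X))$. Then $g_{h,X}=\langle n_{h,X},W\rangle+b$ and $\langle a_X,W\rangle=g_{y,X}-g_{-y,X}$. Define
$$M_X(W)=\begin{cases}\langle a_X,W\rangle,&X\text{ a conflict},\\ \min\{g_{y,X},\langle a_X,W\rangle\},&X\text{ consistent},\end{cases}\qquad \mathcal R(W)=\mathbb E\,\ell(M_X(W)).\tag{11}$$
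Let $\Omega$ be the open set of readouts for which all regular gates are positive. On $\Omega$ we have $M_X=yf(X)$, and so $\mathcal R=R_{\rm full}$.

Since $\ell$ is convex and decreasing, each $\ell(M_X)$ is a smooth convex function or a maximum of two such functions. Thus $\mathcal R$ is convex on all of $\mathbb R^{2d}$. By the sum and maximum rules, $-\partial\mathcal R(W)$ consists of the vectors $(V_+,V_-)$ with
$$V_h=h\,\mathbb E\big[y\,q(M_X)\,\rho_{h,X}\,Z_h(X)\big].\tag{12}$$
Here $\rho_{h,X}=1$ for a regular gate. For a wrong gate, $\rho_{h,X}$ is $1$ if the gate is positive, $0$ if it is negative, and arbitrary in $[0,1]$ if it is zero. All these vectors have norm at most $3\sqrt2$.

Let $F(W)$ be the vector obtained by choosing $\rho_{h,X}=0$ at zero wrong gates. On $\Omega$, this is the training field.

### A.2 Subgradient flows

For any convex $\mathcal R:\mathbb R^n\to\mathbb R$ and any initial point, there is a Lipschitz path $W:[0,\infty)\to\mathbb R^n$ with $\dot W\in-\partial\mathcal R(W)$ almost everywhere (Brézis, 1973, Théorème 3.1). We call it the *flow*. By the definition of a subgradient, at almost every time,
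$$\langle\dot W,Y-W\rangle\ge\mathcal R(W)-\mathcal R(Y)\qquad\text{for all }Y\in\mathbb R^n.\tag{13}$$
The following properties are classical, and we include their proofs.

**Lemma A.1 (Stability, dissipation, and speed).**

*(a) If $Y$ is a Lipschitz path and $V(t)\in-\partial\mathcal R(Y(t))$ is measurable, then*
$$\|W(t)-Y(t)\|\le\|W(0)-Y(0)\|+\int_0^t\|V-\dot Y\|.$$
*In particular, the flow is unique.*

*(b) Almost everywhere, $\frac d{dt}\mathcal R(W)=-\|\dot W\|^2$.*

*(c) If $0\le t_0<t_1$, then $\|\dot W(t)\|\le\|W(t_1)-W(t_0)\|/(t_1-t_0)$ for almost every $t\ge t_1$.*

*Proof.* (a) Adding the subgradient inequalities at $W$ and $Y$ gives $\langle\dot W-V,W-Y\rangle\le0$. Hence $\frac12\frac d{dt}\|W-Y\|^2\le\|V-\dot Y\|\,\|W-Y\|$, which integrates to the claim.

(b) By (13), the Lipschitz function $s\mapsto\mathcal R(W(s))+\langle\dot W(t),W(s)\rangle$ is minimal at $s=t$. For almost every $t$ it is differentiable there, so its derivative vanishes.

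(c) Apply (a) to time shifts of $W$. It shows that $\|W(t+s)-W(t)\|$ is nonincreasing in $t$, so the speed is nonincreasing where it is defined. Let $\nu=\|\dot W(t)\|$ with $t\ge t_1$. For almost every $s\le t_1$, (13) and (b) give
$$\tfrac12\tfrac d{ds}\|W(s)-W(t_1)\|^2\le\mathcal R(W(t_1))-\mathcal R(W(s))\le-\nu^2(t_1-s).$$
Integrating over $[t_0,t_1]$ gives $\|W(t_0)-W(t_1)\|^2\ge\nu^2(t_1-t_0)^2$. □

**Lemma A.2 (Return to the network).** *Suppose that on $[0,\tau]$ or $[0,\infty)$ the flow of (11) stays in $\Omega$ and each wrong gate has finitely many zeros. Then on that interval the flow is the unique strict trajectory from its initial point, and it has finitely many classical pieces.*

*Proof.* Between the zeros, the flow solves the smooth equation $\dot W=F(W)$, so it is a strict trajectory of the stated kind. Any strict trajectory from the same point solves $\dot W\in-\partial\mathcal R(W)$ until it first leaves $\Omega$. By Lemma A.1(a), it equals the flow up to that time. It therefore never leaves $\Omega$. □

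## B STAGE 1: COMPARISON WITH THE ZERO-SCORE PATH

### B.1 The zero-score path

At zero scores, $Z_h=x$. Consider
$$W^0=(uc_\Sigma+\xi v_\Sigma,\ uc_\Sigma-\xi v_\Sigma)=\sqrt{2K}\,(ue_C+\xi e_V),\qquad u(0)=\xi(0)=0.$$
Conflict gates equal $u+b$. A consistent type has regular gate $u+2\xi+b$ and wrong gate $u-2\xi+b$.

Conflicts have margin zero and contribute nothing to (12), because $\mathbb E_{\rm conf}[yx]=0$. Let $M$ be the common margin of the consistent types. Those with $y=h$ contribute $\frac{q(M)}{4K}(c_\Sigma+2hv_\Sigma)$ to $V_h$. Those with $y=-h$ contribute $-\frac{q(M)}{4K}(c_\Sigma-2hv_\Sigma)$ while the wrong gates are active.

Initially, therefore, $u=0$ and $\dot\xi=q(4\xi)/K$. The wrong gates reach zero when $\xi=b/2$, which is at time $T_0$. For $t\ge T_0$ the path continues with
$$\xi=\frac b2+2u,\qquad \dot u=\frac{q(5u+2b)}{4K}.\tag{14}$$
Integration gives
$$t-T_0=4K\Big[u+\frac{e^{2b}(e^{5u}-1)}5\Big],\tag{15}$$
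so $W^0(T_1)=\overline W$. After $T_0$, the conflict gates, regular consistent gates and wrong gates equal, respectively,
$$u+b,\qquad 5u+2b,\qquad -3u.\tag{16}$$

### B.2 The initialization event

The entries of $G_h(0)$ are independent $\mathcal N(0,\omega^2/m)$. For a unit vector $\theta\in\mathbb R^{4K}$, the variable $m\,\theta^\top C_h(0)\theta/\omega^2$ is therefore $\chi^2_m$. For $0<\eta<1$,
$$\Pr\{|\chi_m^2/m-1|\ge\eta\}\le2e^{-m\eta^2/8}$$
(Wainwright, 2019, Example 2.11).

Apply this with $\eta=\eta_m$, in both heads, to the coordinate vectors and the normalized sums of two distinct coordinate vectors. There are $L_K/4$ tests, each failing with probability at most $2\delta/L_K$. By polarization, with probability at least $1-\delta$,
$$C_h(0)=\omega^2\big(I+O(\eta_m)\big),\qquad h=\pm1.\tag{17}$$
Everything below is deterministic on this event.

### B.3 Proof of Theorem 4.1(i)

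Put $\zeta=\omega^2\eta_m\le z^4$. By (17), $Z_h=x+O(\zeta)$. Let $W$ be the flow from zero for these features, and let $F$ be their field.

Along $W^0$ on $[0,T_1]$, the zero-score regular gates are at least $b$. The zero-score wrong gates decrease through zero at $T_0$, with slope bounded away from zero. Passing to the actual features changes each gate and margin by $O(\zeta)$. Hence the gate signs at $W^0(t)$ are unchanged outside a window $|t-T_0|=O(\zeta)$.

By (12), the residual $F(W^0)-\dot W^0$ is $O(\zeta)$ outside this window and $O(1)$ inside it. Lemma A.1(a) gives
$$\sup_{t\le T_1}\|W(t)-W^0(t)\|\le C_w\zeta,$$
where $C_w$ depends only on $(K,b,T_1)$. Consequently $W$ stays in $\Omega$. After enlarging the window by a constant factor, every wrong gate of $W$ is positive before it and negative after it. For small $z$, the window lies in $(0,T_1)$.

Inside the window, $W=W^0(T_0)+O(\zeta)$. So (12) reads
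$$\dot w_h=\frac{q(2b)}{4K}(c_\Sigma+2hv_\Sigma)-\frac{q(2b)}N\sum_{X:\,y=\epsilon=-h}\rho_{h,X}\,x+O(\zeta).$$
The token sums in this sum have the form $c_k-h(v_k+v_j)$. Their pairwise inner products are nonnegative, and each has inner product $-3$ with $c_\Sigma+2hv_\Sigma$. Every wrong gate therefore satisfies
$$\dot g\le-\frac{3q(2b)}{4K}+O(\zeta)<0$$
almost everywhere in the window, and so has exactly one zero. Lemma A.2 completes the proof. □

## C STAGE 2: ONE ESTIMATE FOR BOTH RUNS

### C.1 The zero-score derivative

We first train the factors on $\mathbb E_{\rm conf}\,\ell(\langle a_X,W\rangle)$, which equals $R_{\rm conf}$ while the conflict gates are active. This objective is smooth and nonnegative, so its gradient flow exists for all time.

Let $N_h$ be its gradient in $P_h$, a smooth function of $(P_+,P_-,W)$. The factors do not change on $U^\perp$, and
$$\dot G_h=G_hA_h,\qquad A_h=-\begin{pmatrix}0&N_h\\N_h^\top&0\end{pmatrix}.$$
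In particular, $\dot C_h=A_hC_h+C_hA_h$ is a closed system, so the reference run is well defined.

The softmax Jacobian at zero is $I_3/3-\mathbf 1\mathbf 1^\top/9$. Summing over the queries gives
$$Z_h(X)=x+\Big(\frac{XX^\top}3-\frac{xx^\top}9\Big)P_hx+O(\|P_h\|^2).\tag{18}$$
For a conflict, $x=c_k+y\Delta$ with $\Delta=v_k-v_j$. At zero scores and readouts $\overline W$, its margin is zero. Hence
$$N_h^0=-\frac h2\,\mathbb E_{\rm conf}\Big[y\Big(\frac{2\mu}9c_k-\frac\mu9y\Delta+\frac{h\beta}3(v_k+v_j)\Big)(c_k+y\Delta)^\top\Big].$$
Average over $y$, and use $\mathbb E_{\rm conf}[(v_k+v_j)\Delta^\top]=0$ and $\mathbb E_{\rm conf}[c_k\Delta^\top]=D/(K-1)$. This gives
$$N_h^0=-\frac{h\Lambda_K}2B,\qquad B=D-\frac12D^\top.\tag{19}$$

Since $D^2=0$ and $DD^\top D=D$, we have $\|B\|=1$ and $(BB^\top)^nB=D-2^{-2n-1}D^\top$. The corresponding symmetric matrix $A_h^0$ thus has norm $\Lambda_K/2$. Summing its odd powers shows that the upper right block of $e^{2tA_h^0}$ is
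$$h\big[\sinh(\Lambda_Kt)\,D-\sinh(\Lambda_Kt/2)\,D^\top\big].\tag{20}$$

### C.2 Growth of the scores

**Lemma C.1 (Scores to first order).** *Put $\lambda(t)=\omega^2e^{\Lambda_Kt}$. In both the reference run and the sampled run,*
$$P_h(t)=\tfrac12h\lambda(t)D+O(z^2)\qquad\text{whenever }\lambda(t)\le4z.$$

*Proof.* Both runs have $C_h(0)=\omega^2(I+O(z))$ and readouts $\overline W+O(\omega^2)$. Write $G_h(t)=G_h(0)\Phi_h(t)$, where $\dot\Phi_h=\Phi_hA_h$ and $\Phi_h(0)=I$. Put
$$J(t)=\int_0^t\max_h\|A_h(s)-A_h^0\|\,ds.$$
Grönwall's inequality gives $\|\Phi_h(t)\|\le e^{\Lambda_Kt/2+J(t)}$.

While $J\le1$ and $\lambda\le4z$, it follows that $C_h=\Phi_h^\top C_h(0)\Phi_h=O(\lambda)$. Smoothness of $N_h$ then gives $A_h-A_h^0=O(\lambda+\omega^2)=O(\lambda)$. Integrating, $J=O(z)$, so $J$ cannot reach $1$ in this range.

Duhamel's formula now yields
$$\Phi_h(t)-e^{tA_h^0}=\int_0^t\Phi_h(s)\big(A_h(s)-A_h^0\big)e^{(t-s)A_h^0}\,ds=O\big(ze^{\Lambda_Kt/2}\big).$$
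Therefore $C_h(t)=\omega^2e^{2tA_h^0}+O(z\lambda)$. Take the upper right block and use (20). We have $\omega^2\sinh(\Lambda_Kt)=\lambda/2+O(z^3)$ and $\omega^2\sinh(\Lambda_Kt/2)\le\omega\sqrt\lambda\le2z^2$, which proves the lemma. □

### C.3 Proof of Theorem 4.1(ii)

The reference contrast in (5) starts at zero and equals $\lambda/2+O(z^2)$. It therefore reaches $z$ before $\lambda=4z$, and $\lambda(T_*)=2z+O(z^2)$. This proves (8). Lemma C.1, applied to the sampled run, then gives
$$P_h(T_*)=hzD+O(z^2).\tag{21}$$

In both runs, all gates on $[0,T_*]$ are within $O(z)$ of the values (16) at $u=\mu$. They have the mixed pattern with slack at least $\mu$. Our smooth objective thus equals $R_{\rm conf}$ near each path, so each path is the unique Stage 2 trajectory.

It remains to compute the endpoint features. For every type, $Z_h=x+O(z)$. For a conflict, $Dx=y(c_k-c_j)$, so (18) and (21) give
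$$a_X=y(x,-x)+\frac z9\,(2c_k-y\Delta,\ 2c_k-y\Delta)+O(z^2).$$
Put $\bar a=\mathbb E_{\rm conf}\,a_X$ and $\Gamma=\|\bar a\|$. Averaging gives $\bar a=\frac{4z}{9\sqrt{2K}}e_C+O(z^2)$. Taking inner products, we obtain
$$\begin{aligned}
&\Gamma=\frac{4z}{9\sqrt{2K}}+O(z^2),\\
&\langle a_X,e_C\rangle=\Gamma+O(z^2),\quad\langle a_X,e_V\rangle=O(z^2)&&\text{for conflicts},\\
&\langle a_X,e_C\rangle=O(z),\quad\langle a_X,e_V\rangle=\frac4{\sqrt{2K}}+O(z)&&\text{for consistent types},\\
&\langle n_{h,X},e_C\rangle=\frac1{\sqrt{2K}}+O(z)&&\text{for all gates}.
\end{aligned}\tag{22}$$
In the mixed pattern, $yF_{\rm gate}(X)$ equals $a_X$ for a conflict and $n_{y,X}$ for a consistent type. By (22), its inner product with $e_C$ exceeds $z/(36\sqrt{2K})$ in both cases. □

## D STAGE 3: PERMANENT ACTIVATION AND RISK DECAY

From now on, $\mathcal R$ and $F$ use the sampled Stage 2 endpoint features, and $W$ is the flow from $W^1$. Put
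$$t_0=1/z,\qquad t_1=\sqrt L/z.$$

### D.1 The initial interval and the speed bound

**Lemma D.1 (No early crossing, and a speed bound).** *The gates keep the mixed pattern on $[0,t_1]$. At $t_1$, every wrong gate equals $-(3/5+o(1))L$. For almost every $t\ge t_1$, we have $\|\dot W(t)\|\le(1+o(1))\Gamma/4$.*

*Proof.* Continue the zero-score path by setting $Y(t)=W^0(T_1+t)$ and $u_t=u(T_1+t)\ge\mu$. By (15), $e^{5u_t}\asymp1+t$. With (14), this gives
$$\|Y(t)\|\asymp u_t\asymp\log(e+t),\qquad \|\dot Y(t)\|\asymp q(5u_t+2b)\asymp\frac1{1+t}.\tag{23}$$
With the actual features, the gates at $Y(t)$ are within $O(zu_t)$ of (16), so they have the mixed pattern. We estimate the residual $F(Y)-\dot Y$ on $[0,t_1]$, where $u_t=O(L)$.

*Consistent types.* Their margins are $5u_t+2b+O(zL)$. Since $|(\log q)'|\le1$, their weights in (12) are $(1+O(zL))\,q(5u_t+2b)$. At zero scores these types supply all of $\dot Y$. Their contribution to $F(Y)$ is therefore $\dot Y+O(zL/(1+t))$.

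*Conflicts.* Since $Y$ lies in the span of $e_C$ and $e_V$, (22) shows that all their margins are $\sqrt{2K}\,\Gamma u_t+O(z^2L)$. Their contribution is
$$\tfrac12\,q\big(\sqrt{2K}\,\Gamma u_t\big)\,\bar a+O(z^2L),$$
whose norm is at most $\Gamma/4+O(z^2L)$.

The two error terms integrate to $O(zL^2)$, and $\|W^1-\overline W\|=O(z^4)$. Lemma A.1(a) gives
$$\|W(t)-Y(t)\|\le\frac{\Gamma t}4+o(1),\qquad 0\le t\le t_1.\tag{24}$$
The function $t/\log(e+t)$ is increasing, so $\Gamma t/u_t=O(L^{-1/2})$ on this interval. Hence the gates at $W(t)$ are within $o(u_t)$ of (16). Since $u_{t_1}=(1/5+o(1))L$, the first two claims follow.

Finally, (23) gives $\|Y(t_1)-Y(t_0)\|=O(\log L)$. Apply Lemma A.1(c), using (24) at $t_0$ and $t_1$. As $\Gamma t_1\asymp\sqrt L$, we obtain for almost every $t\ge t_1$
$$\|\dot W(t)\|\le\frac{\Gamma t_1/4+O(\log L)}{t_1-t_0}=(1+o(1))\frac\Gamma4.\tag{25}$$
□

### D.2 Alignment of the readout or its velocity

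**Lemma D.2 (Two regimes).**

*(a) Whenever $\|W\|\ge L^4$, we have $W=\|W\|\,(e_C+o(1))$.*

*(b) For almost every $t\ge t_1$ with $\|W\|\le L^4$, we have $\dot W=\frac\Gamma4\,(e_C+o(1))$.*

*Proof.* Let $p=e_C+(e_C+e_V)/L$. By (22), $\langle a_X,p\rangle$ equals $\Gamma+\Gamma/L+O(z^2)$ for a conflict and $4/(L\sqrt{2K})+O(z)$ for a consistent type. Also $\langle n_{h,X},p\rangle=1/\sqrt{2K}+o(1)$. For small $z$, therefore,
$$\begin{aligned}\langle a_X,p\rangle&\ge\Gamma+z/L^3&&\text{for conflicts},\\ \min\{\langle n_{y,X},p\rangle,\langle a_X,p\rangle\}&\ge\Gamma+2/L^2&&\text{for consistent types}.\end{aligned}\tag{26}$$

Let $r\ge L^3$. By (26), the margins at $rp$ are at least $\Gamma r+z$ for conflicts and at least $\Gamma r+2L$ for consistent types. For all $s\ge0$ and small $z$,
$$\ell(s)-\ell(s+z)\ge z\,q(s+z)\ge\tfrac12ze^{-s-z}\ge z^2e^{-s}\ge\ell(s+2L).$$
Each class has mass $1/2$, so $\mathcal R(rp)\le\frac12\ell(\Gamma r)$.

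For a lower bound, drop the consistent types and apply Jensen's inequality:
$$\mathcal R(W)\ge\tfrac12\ell(\langle\bar a,W\rangle)\ge\tfrac12\ell(\Gamma\|W\|).$$
Inserting both bounds in (13) gives, at almost every time,
$$\langle\dot W,\ rp-W\rangle\ge\tfrac12\big[\ell(\Gamma\|W\|)-\ell(\Gamma r)\big]\qquad\text{for all }r\ge L^3.\tag{27}$$

(a) Put $\psi=\|W\|-\langle p,W\rangle$, so that $\psi\le3\|W\|$. If $\psi>3L^3$, we may take $r=\|W\|$ in (27), which gives $\dot\psi\le0$. Since $\psi(0)=O(1)$, we have $\psi\le3L^3$ at all times. When $\|W\|\ge L^4$, this implies $\langle e_C,W/\|W\|\rangle\ge1-O(1/L)$, proving (a).

(b) Take $r=L^5$. Since $\Gamma r\to0$ and $\ell'(0)=-1/2$, the right side of (27) is $(1+o(1))\Gamma r/4$. On the left, $rp-W=r(e_C+o(1))$. Using (25), we get $\langle\dot W,e_C\rangle\ge(1-o(1))\Gamma/4$. Using (25) again,
$$\Big\|\dot W-\frac\Gamma4e_C\Big\|^2=\|\dot W\|^2-\frac\Gamma2\langle\dot W,e_C\rangle+\frac{\Gamma^2}{16}=o(\Gamma^2).\qquad\square$$

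### D.3 Proof of Theorem 4.1(iii)

Let $g$ be any gate. In case (a) of Lemma D.2, the last line of (22) gives
$$g=b+\|W\|\Big(\frac1{\sqrt{2K}}+o(1)\Big)>1.$$
So for almost every $t\ge t_1$ with $g(t)\le1$, case (b) applies and
$$\dot g=(1+o(1))\frac{\Gamma}{4\sqrt{2K}}=(1+o(1))\frac z{18K}>0.$$
After $t_1$, a gate below $1$ thus increases at this rate until it reaches $1$. A gate that is at least $1$ never falls below $1$.

By Lemma D.1, the regular gates are positive on $[0,t_1]$, and hence forever. Each wrong gate is negative on $[0,t_1]$ and then rises from $-(3/5+o(1))L$. It has exactly one zero, at time
$$t_1+(1+o(1))\,\frac{3L}5\cdot\frac{18K}z=(1+o(1))\,\frac{54KL}{5z},$$
and is positive afterwards. Since $10<54/5<11$, this time lies in $[\frac{10}{11}H_K,H_K)$ for small $z$. Lemma A.2 identifies the flow with the unique strict trajectory. □

### D.4 Proof of Theorem 4.1(iv)

By (26), $\langle a_X,p\rangle\ge\Gamma$ for every type, and hence on the whole convex hull. For small $z$,
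$$\gamma\ge\frac\Gamma{\|p\|}\ge\frac z{9\sqrt{2K}},$$
which is the stated bound on $\gamma^2$.

Since $|f(X)|\le|g_{+,X}-g_{-,X}|\le3\sqrt2\,\|W\|$ and $\|W^1\|\le\|\overline W\|+1$, we have $R_3(0)\le R_{\max}$. The flow stays in $\Omega$, so $R_3=\mathcal R(W)$. Lemma A.1(b) then gives $0<R_3(t)\le R_{\max}$ for all $t$.

For $t\ge H_K$ all gates are active, so $\dot W=\mathbb E[q(M_X)a_X]$. This is $\mathbb E\,q(M_X)$ times a point of the hull. With $\ell_X=\ell(M_X)\le NR_{\max}$,
$$q(M_X)=1-e^{-\ell_X}\ge\frac{\ell_X}{1+\ell_X}\ge\frac{\ell_X}{1+NR_{\max}}.$$
Consequently
$$-\dot R_3=\|\dot W\|^2\ge\frac{\gamma^2R_3^2}{(1+NR_{\max})^2}\ge a_KR_3^2.$$
Integrating $(1/R_3)'\ge a_K$ from $H_K$ gives (10). This completes the proof of Theorem 4.1. □
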